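\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}
\def\Bc{{\bf c}}
\def\Fc{{\mathcal F}}

\title{Markov bases for ladder determinantal tables\\
with nested change regions:\\
degree four for two regions, no bound for three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoki and Hibi proved that moves of degree two connect the tables on a
ladder with given row sums, column sums and sum over one poset ideal. We
determine how many nested poset ideals can be allowed if the degree is to
stay bounded. For two nested ideals in any ladder, the moves of degree at
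most four form a Markov basis, and four is best possible. For three nested
ideals there is no bound independent of the size, because a complete
$n\times n$ table can have an indispensable move of degree $n$. For a fixed
number $k\geq3$ of nested ideals, the worst degree in $n\times n$ tables
lies between constant multiples of $n^{k-2}$ and $n^{k+1}$. With four nested
ideals, every integer vector occurs in an indispensable move of some model.
The lower bounds also hold for a single poset ideal in an
$n\times n\times k$ table with fixed one-way margins.
\end{abstract}

\section{Introduction}
An exact conditional test of a log-linear model requires samples from the
tables that have the observed value of the sufficient statistic. Diaconis
and Sturmfels (\cite{DS}) obtain them from a random walk whose steps form a
{\it Markov basis}. The method is most convenient when the degree of the
steps has a small bound that does not depend on the size of the table.

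Several such bounds are known for the two-way change-point model of
Hirotsu (\cite{Hirotsu}) and its extensions. For complete tables, Hara,
Takemura and Yoshida (\cite{HTY}) classified the subtables whose sum can be
fixed without losing a Markov basis of degree $2$. Staircase shapes are
among them, and quadratic Gr\"obner bases were given in \cite{OH}. Aoki and
Hibi (\cite{AH}) extended the staircase case to ladder determinantal tables.
They view the ladder as a planar distributive lattice, and the change
region may be any poset ideal. In another direction, Ogawa and Takemura
(\cite{OT}) showed that degree $2$ suffices for any number of nested
{\it rectangles} in a complete table. Degree $4$ suffices in a complete
table for a common effect on the diagonal (\cite{HTYdiag}) or on diagonal
blocks (\cite{OT}).

It is natural to ask for a common extension of \cite{AH} and \cite{OT}, in
which the change regions form a chain of $k$ arbitrary poset ideals of a
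ladder. We show that the supremum of the degrees that are needed is
\[
2\ \ \mbox{for } k=1,\qquad 4\ \ \mbox{for } k=2,\qquad
\infty\ \ \mbox{for } k\geq3 .
\]
The first value is the result of \cite{AH}. To our knowledge, the other two
are new. The upper bound for $k=2$ holds for every ladder, while the lower
bounds use only complete tables. We also estimate the growth of the degree
for $k\geq3$, and show that the theorem of \cite{AH} has no analogue of
bounded degree for products of three chains.

Section 2 defines the models. Section 3 states the results and proves the
general lower bound. Section 4 gives small extremal examples, and Section 5
lists what remains open. The combinatorial part of the bound for two
ideals is proved in the Appendix.

\section{Preliminaries}
\subsection{Ladder determinantal tables with nested change regions}
We write $[n]=\{1,\ldots,n\}$, and all intervals are intervals of integers.
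We list the rows in the order opposite to that of \cite{AH}, so that the
least cell is at the lower left.

\begin{Definition}
A {\it ladder} is a set of cells
\[
G=\{(i,j)\in[n_1]\times[n_2]\,:\,s_i<j\leq t_i\}
\]
that meets every row and every column, where $(s_i)$ and $(t_i)$ are
nonincreasing. We order it by $(i,j)\preceq(i',j')$ if $i\geq i'$ and
$j\leq j'$.
\end{Definition}

The poset ideals of $G$ are the sets $\{(i,j)\in G:j\leq\lambda_i\}$ with
$(\lambda_i)$ nondecreasing. For poset ideals
$B_1\subseteq\cdots\subseteq B_k$ we consider the model
\begin{equation}
\log p_{ij}=\theta_i+\theta'_j+\sum_{r=1}^k\gamma_r{\bf 1}_{B_r}(i,j),
\qquad (i,j)\in G.
\label{eqn:model}
\end{equation}
The sufficient statistic of a table $\Bx\in\mathbb N^G$ consists of its row
sums, its column sums and the subtable sums
$x_{B_r}=\sum_{(i,j)\in B_r}x_{ij}$.

\begin{Example}
For a complete square table, $B_1=\{j<i\}$ and $B_2=\{j\leq i\}$ give the
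model with separate effects below, on and above the diagonal. In the general
model with $k=2$, the diagonal is replaced by the band between any two
nested staircases.
\end{Example}

\subsection{Markov bases}
A {\it fiber} is the set of tables with a given sufficient statistic. A
{\it move} is a difference $\Bz$ of two tables in one fiber. Write
$\Bz=\Bz^+-\Bz^-$ for its positive and negative parts. The {\it degree} of
$\Bz$ is the total of $\Bz^+$. A finite set of moves is a {\it Markov basis}
if any two tables of a fiber are joined, inside that fiber, by adding and
subtracting these moves. A nonzero move is {\it indispensable} if
$\{\Bz^+,\Bz^-\}$ is a fiber. Up to sign, it then belongs to every Markov
basis.

Let $d_k(n)$ be the least $d$ such that every model (\ref{eqn:model}) on a
ladder in $[n]\times[n]$ has a Markov basis of moves of degree at most $d$.

\section{Markov bases for nested change regions of ladder determinantal
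tables}
We begin with tables whose row and column sums all equal $1$. We call them
{\it matchings} and identify them with their supports. Two matchings in a
fiber are {\it equivalent} if they are joined by a sequence of matchings in
that fiber in which consecutive terms have a common cell.

\begin{Theorem}\label{thm:matching}
Let $k=2$, $n\geq5$, and let $G\subseteq[n]\times[n]$ be a ladder. Then any
two matchings in the same fiber are equivalent.
\end{Theorem}

We prove this in the Appendix. It implies our upper bound.

\begin{Theorem}\label{thm:four}
For every ladder and every two poset ideals $B_1\subseteq B_2$, the moves
of degree at most $4$ form a Markov basis of the model (\ref{eqn:model}).
The number $4$ cannot be lowered.
\end{Theorem}

\begin{proof}
We connect tables $\Bx,\By$ of one fiber by induction on their total $n$.
If $n\leq4$, then $\Bx-\By$ has degree at most $4$.

Let $n\geq5$. Replace each row and each column by as many consecutive
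copies as its sum. This gives a ladder in $[n]\times[n]$ with two nested
poset ideals, and $\Bx,\By$ lift to matchings in one fiber. Projecting the
sequence given by Theorem \ref{thm:matching}, we join $\Bx$ to $\By$ by
tables of their fiber in which consecutive terms have a common positive
cell. Subtract $1$ from that cell in both terms, connect the results by
induction, and add the $1$ back. Sharpness is shown in Section 4.
\end{proof}

With more ideals the degree is unbounded.

\begin{Theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] $d_3(n)\geq n$ for $n\geq4$.
\item[(ii)] If $k\geq3$, $m\geq1$ and $n\geq(k-2)(2m+3)$, then
\[
(2m+3)m^{k-3}\leq d_k(n)\leq n(2kn+1)^k .
\]
\item[(iii)] Every integer vector is the restriction, to some cells, of an
indispensable move of some model (\ref{eqn:model}) with $k=4$.
\end{enumerate}
The lower bounds and (iii) are realized by indispensable moves of complete
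tables.
\end{Theorem}

Part (iii) is an analogue of the theorem of De Loera and Onn (\cite{DO}) on
three-way tables with fixed two-way margins. Our construction places a
Lawrence lifting (see \cite{Sturmfels}) on a face of the model. The face is
cut out by integer labels, as for the tight sets of Strassen
(\cite{Strassen}). A nonzero integer vector $\Bc$ in the kernel of a matrix
is {\it primitive} if $\bf0$ and $\Bc$ are the only integer kernel vectors
lying coordinatewise between $\bf0$ and $\Bc$.

\begin{Lemma}\label{lem:lawrence}
Let $k\geq3$, and let $H$ be a $(k-3)\times r$ integer matrix such that the
positive and negative parts of each column have totals at most $m$. Let
$\Bc\in\ker H$ be primitive and $n\geq r(2m+3)$. Then the complete
$n\times n$ table has a chain of $k$ poset ideals with an indispensable move
of degree $(2m+3)\|\Bc\|_1$ that restricts to $\Bc$ on some $r$ cells.
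\end{Lemma}

\begin{proof}
Let $W=\{1\}\cup\{0,2,\ldots,2k-4\}$, so that $|W|=k$. Label the rows by
increasing integers $u$ and the columns by increasing integers $v$. Given a
set $E$ of cells with $u-v\in W$, put
\[
B^w=\{(u,v):u-v>w\}\cup\{(u,v)\in E:u-v=w\},\qquad w\in W .
\]
These sets form a chain of poset ideals. For $(u,v)\in B^0$, let
$\omega(u,v)$ be the largest $w$ with $(u,v)\in B^w$. Then
$\omega(u,v)\leq u-v$, with equality exactly on $E$. Being supported in
$B^0$ depends only on the sufficient statistic, and for such tables so does
$\sum x_{uv}(u-v-\omega(u,v))$. Hence, if one table of a fiber is supported
in $E$, all of them are. For tables supported in $E$, fixing the subtable
sums means fixing the vector $\sum x_{uv}\,e_{u-v}\in\mathbb Z^W$, where the
$e_w$ are the unit vectors. We call this vector the effect of the array.

We take $E$ to be a union of cycles. Let $h=m+1$, and let
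$(\xi_l),(\eta_l)$ be nonincreasing sequences of length $h$ in $[k-2]$ with
$\xi_1=\eta_1=k-2$. Put $v_l=2l-2\xi_l$ and $v'_l=2l+1-2\eta_l$. The $2h+1$
column labels $v_l,v'_l,2h$ are distinct. So are the $2h+1$ row labels
$u_0=v'_1,2,3,\ldots,2h+1$. Consider the array with entries
\[
\begin{array}{lllll}
+1\mbox{ at} & (u_0,v'_1), & (2h+1,2h), & (2l,v_l)_{l\geq1}, &
(2l-1,v'_l)_{l\geq2},\\[2pt]
-1\mbox{ at} & (u_0,v_1), & (2h,2h), & (2l+1,v'_l)_{l\geq1}, &
(2l-2,v_l)_{l\geq2}.
\end{array}
\]
It is a single alternating cycle through these rows and columns. Its effect
is $\sum_{l=2}^h(g_{\xi_l}-g_{\eta_l})$, where the vectors
$g_s=e_{2s}-e_{2s-2}$, $s\in[k-2]$, are linearly independent. By the
assumption on $H$, for each $\nu\in[r]$ we can choose the sequences so that
the effect is $\sum_{s\leq k-3}H_{s\nu}(g_s-g_{k-2})$.

Adding one constant to all labels of a cycle does not change its effect. We
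can therefore place the resulting cycles $\Bz_1,\ldots,\Bz_r$ on disjoint
rows and columns, and add unused labels to reach size $n$. Let $E$ be the
union of the cycles, and let $\Bz=\sum c_\nu\Bz_\nu$. The tables supported
in $E$ with the margins of $\Bz^-$ are the tables
$\Bz^-+\sum c'_\nu\Bz_\nu$ with $\Bc'$ between $\bf0$ and $\Bc$. Such a
table has the subtable sums of $\Bz^-$ if and only if $H\Bc'={\bf0}$. Thus
the fiber of $\Bz^-$ is $\{\Bz^-,\Bz^+\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Part (i) is shown in Section 4. For the lower bound in (ii), take $r=k-2$,
$H_{ss}=-1$, $H_{s,s+1}=m$, and all other entries zero. The integer kernel
is generated by $\Bc=(m^{k-3},\ldots,m,1)$. For $k=3$, the matrix has no
rows and $\Bc=(1)$.

The upper bound is a standard use of the Steinitz lemma, as in \cite{EHK}.
The primitive moves form a Markov basis (\cite{Sturmfels}). Such a move is a
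sum, without cancellation, of alternating cycles of degree at most $n$.
Their subtable sums are vectors in $[-n,n]^k$ that add up to zero. By
\cite{GS}, these vectors can be ordered so that all partial sums lie in
$[-kn,kn]^k$. Primitivity forces the nonempty partial sums to be distinct,
so there are at most $(2kn+1)^k$ cycles.

For (iii), append an entry $1$ to the given vector and call the result
$\Bc$. Apart from $\bf0$ and $\Bc$, none of the finitely many integer vectors
between them is parallel to $\Bc$. Take for $H$ an integer row vector
orthogonal to $\Bc$ and to none of these.
\end{proof}

The same construction applies to one poset ideal in a distributive lattice
that is not planar.

\begin{Corollary}\label{cor:three}
Let $k\geq3$, $m\geq1$ and $n\geq(k-2)(2m+3)$. The product of three chains
with $n$, $n$ and $k$ elements has a poset ideal $B$ such that the model
fixing the one-way margins and $x_B$ has an indispensable move of degree at
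least $(2m+3)m^{k-3}$.
\end{Corollary}

\begin{proof}
In the construction for (ii), take $W$ as the third chain and let
$B=\{(u,v,w):(u,v)\in B^w\}$. On $B$ we have $u-v-w\geq0$, with equality
exactly on the copy $\{(u,v,u-v):(u,v)\in E\}$ of $E$. The one-way margins
fix $\sum x_{uvw}(u-v-w)$. Hence the fibers supported in this copy are the
same as before.
\end{proof}

Since these fibers are supported in $B$, the toric ideal of the
three-dimensional Ferrers diagram $B$ has a minimal generator of the same
degree. A generator of degree $3$ for such a diagram was found by Lin and
Shen (\cite[Example 2.4]{LS}).

\section{Example}
Let $n\geq4$. In the complete $n\times n$ table, let $B_1$ be the poset
ideal generated by $(2,1)$ and $(n,3)$, and let
\[
B_2=\{(i,j):j<i\},\qquad B_3=\{(i,j):j\leq i+1\}\setminus\{(2,3)\}.
\]
Consider the matchings with $x_{B_1}=x_{B_2}=1$ and $x_{B_3}=n$. A
permutation supported in $B_3$ preserves $\{1,2\}$ and is a product of
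disjoint cycles $(j\ \,j+1\ \cdots\ i)$. Each nontrivial cycle contributes
exactly one cell, $(i,j)$, to $B_2$. So there is one nontrivial cycle, and
the condition on $B_1$ makes it $(1\ 2)$ or $(3\ 4\ \cdots\ n)$. These two
matchings have no common cell. Their difference is therefore an
indispensable move of degree $n$, which proves Theorem \ref{thm:lower}(i).

For $n=5$, the left array below shows the least $r$ with $(i,j)\in B_r$, and
the right array shows the move.
\[
\begin{array}{|c|c|c|c|c|}\hline
3&3& & & \\ \hline
1&3& & & \\ \hline
1&2&3&3& \\ \hline
1&2&2&3&3\\ \hline
1&1&1&2&3\\ \hline
\end{array}
\qquad\qquad
\begin{array}{|r|r|r|r|r|}\hline
-1&1&0&0&0\\ \hline
1&-1&0&0&0\\ \hline
0&0&1&-1&0\\ \hline
0&0&0&1&-1\\ \hline
0&0&-1&0&1\\ \hline
\end{array}
\]
For $n=4$, the condition on $B_1$ follows from the other two. Hence the two
ideals $B_2\subset B_3$ already have an indispensable move of degree $4$,
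and Theorem \ref{thm:four} is sharp.

\section{Discussion}
For chains of arbitrary poset ideals, a degree bound independent of the
table exists exactly when $k\leq2$. In view of \cite{OT}, the failure for
$k=3$ depends on the shape of the regions and not only on their number.
Corollary \ref{cor:three} shows that a third factor with three levels also
destroys the bound, even with a single region.

We have not determined the exact order of $d_k(n)$ for $k\geq3$. For $k=2$
we bound the degree, but we do not describe a minimal Markov basis or a
Gr\"obner basis. Our proof uses the inclusion $B_1\subseteq B_2$, and we do
not know whether the degree is bounded for two ideals that are not nested.

\appendix
\section{Proof of Theorem \ref{thm:matching}}
We take two inequivalent matchings that are as close as possible. We show
that their parts in $B_2\setminus B_1$ use the same rows and columns with
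only four exceptions, and then deduce that $n\leq4$.

\subsection{A minimal counterexample}
Let $B_1$ and $B_2$ be given by nondecreasing sequences
$0\leq\lambda_i\leq\mu_i\leq n$. Give the {\it position}
$(i,j)\in[n]\times[n]$ the color $L$ if $j\leq\lambda_i$, the color $M$ if
$\lambda_i<j\leq\mu_i$, and the color $U$ if $j>\mu_i$. A {\it cell} is a
position in $G$, and a {\it line} is a row or a column. The setting is
preserved by transposition and by the half-turn, each of which interchanges
$L$ and $U$. We use the following elementary facts and their images under
these symmetries.
\begin{itemize}
\item[(G1)] The cells of a line form an interval, and so do its cells of one
color.
\item[(G2)] If $(i,j),(i',j')\in G$ with $i\leq i'$ and $j\leq j'$, then
$[i,i']\times[j,j']\subseteq G$.
\item[(G3)] The rows without $L$-cells form an initial segment. The rows
having only $L$-cells form a final segment.
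\item[(G4)] Suppose that $(x,y)$ is not an $M$-cell, but has an $M$-cell to
its right in row $x$ and one below it in column $y$. Then it is an
$M$-position outside $G$. Hence row $x$ has no $L$-cell and column $y$ has no
$U$-cell.
\end{itemize}

The fiber $\Fc$ consists of the matchings with $p$ cells of color $L$, $N$
of color $M$ and $q$ of color $U$. The color of a line in a matching is the
color of its cell. For $\pi,\sigma\in\Fc$, give a line the sign $+$ if it is
$M$ in $\sigma$ only, and the sign $-$ if it is $M$ in $\pi$ only.

Suppose that the theorem fails. Choose inequivalent $\pi,\sigma$ with the
least number $d$ of signed lines. Subject to this, minimize
$\sum_{(i,j)\in\pi}ij+\sum_{(i,j)\in\sigma}ij$. This choice is compatible
with both symmetries and with the interchange of $\pi$ and $\sigma$.

A {\it swap} replaces $(i,j),(i',j')$ by $(i,j'),(i',j)$. A swap that stays
in $\Fc$ gives an equivalent matching. If $i<i'$ and $j<j'$, it stays in $G$
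by (G2) and lowers $\sum ij$.

Let $a(i)$ be the sum of the signs of the rows in $[i]$, and $b(j)$ the sum
of the signs of the columns in $[j]$. Both vanish at $0$ and $n$. Put
$\lambda_0=\mu_0=0$ and $\lambda_{n+1}=\mu_{n+1}=n$. The boundaries of the
two ideals are the lattice paths
\[
\Lambda=\{\langle i,j\rangle:\lambda_i\leq j\leq\lambda_{i+1}\},\qquad
\Upsilon=\{\langle i,j\rangle:\mu_i\leq j\leq\mu_{i+1}\}\qquad(0\leq i\leq n).
\]
Each runs from $\langle0,0\rangle$ to $\langle n,n\rangle$ and has one step
for each line. At a point $\langle i,j\rangle$ we abbreviate $a(i),b(j)$ to
$a,b$.

An $M$-cell $(x,y)$ {\it spans} $\langle i,j\rangle\in\Lambda$ if $x\leq i$
and $y>j$. It spans $\langle i,j\rangle\in\Upsilon$ if $x>i$ and $y\leq j$.
In both cases the opposite quadrant contains no $M$-cell. So the number of
spanning cells of $\sigma$ minus that of $\pi$ is $a-b$ on $\Lambda$, and
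$b-a$ on $\Upsilon$.

\begin{Lemma}\label{lem:swap}
Let $\tau\in\{\pi,\sigma\}$.
\begin{enumerate}
\item[(a)] In $\tau$, the $U$-rows precede the $L$-rows, and the $L$-columns
precede the $U$-columns.
\item[(b)] Let $(i,j)$ be an $M$-cell of $\tau$. If row $x$ or row $i$ is
signed, then
\[
\begin{array}{l}
x<i,\ x\mbox{ is }L\mbox{ in }\tau\ \Rightarrow\ (x,j)\mbox{ is a }U\mbox{-cell},\\
x>i,\ x\mbox{ is }U\mbox{ in }\tau\ \Rightarrow\ (x,j)\mbox{ is an }L\mbox{-cell}.
\end{array}
\]
If column $y$ or column $j$ is signed, then
\[
\begin{array}{l}
y>j,\ y\mbox{ is }L\mbox{ in }\tau\ \Rightarrow\ (i,y)\mbox{ is a }U\mbox{-cell},\\
y<j,\ y\mbox{ is }U\mbox{ in }\tau\ \Rightarrow\ (i,y)\mbox{ is an }L\mbox{-cell}.
\end{array}
\]
\item[(c)] If a $+$ line is $L$ in $\pi$, no cell of $\pi$ spans an endpoint
of its step on $\Upsilon$, so $a\leq b$ at both endpoints. If it is $U$ in
$\pi$, the same holds on $\Lambda$ with $a\geq b$. For $-$ lines these
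statements hold with $\sigma$ in place of $\pi$ and the inequalities
reversed.
\item[(d)] All signed rows without $L$-cells have the same sign. The same is
true with $U$ in place of $L$, and for columns.
\end{enumerate}
\end{Lemma}

\begin{proof}
If (a) fails, an $L$-cell and a $U$-cell of $\tau$ lie at $(i,j),(i',j')$, in
some order, with $i<i'$ and $j<j'$. Their swap gives an $L$-cell and a
$U$-cell, contrary to minimality.

By symmetry it suffices to prove the first implication of (b). Let
$(x,y)\in\tau$. Then $y\leq\lambda_x\leq\lambda_i<j$, so $(i,y)$ is an
$L$-cell and $(x,j)$ is a cell that is not $L$. If it were $M$, the swap
would stay in $\Fc$ and lower $\sum ij$. It changes whether $x$ and $i$ are
signed, and affects no other line, so it would not increase $d$.

Part (c) follows from (b). For (d), let $i<x$ be rows of opposite signs
without $L$-cells. In one of the two matchings $i$ is $M$ and $x$ is $U$.
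Then (b) gives an $L$-cell in row $x$.
\end{proof}

We refer to these statements as (a)--(d). Note that $\pi\cap\sigma=\emptyset$.
For a color $c$, form the graph whose edges are the $c$-cells of
$\pi\cup\sigma$ and whose vertices are their lines.

\begin{Lemma}\label{lem:path}
The fourth corner of the rectangle determined by three consecutive edges of
this graph is not a $c$-cell. Every component is a path, called a $c$-path,
along which both the rows and the columns are monotone. An $L$-path or a
$U$-path has at most three edges.
\end{Lemma}

\begin{proof}
If the fourth corner were a $c$-cell, swapping the first and third edges
would create the second, and $\pi,\sigma$ would be equivalent. Suppose that
three successive rows of a component are not strictly monotone. Then one of
the outer two lies weakly between the others, and (G1) gives such a fourth
corner. The same holds for columns. In particular there are no cycles.

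Suppose that an $L$-path has four or more edges. If its rows and columns
increase together, one of the fourth corners is a lower left corner. It is
an $L$-cell by (G2), which is impossible.

Otherwise there are both an upper left and a lower right fourth corner, and
both are $L$-positions. One end of the path is its lowest row or its
leftmost column. This line is $L$ in only one of $\pi,\sigma$, so it has a
cell that is not $L$. For the lowest row, that cell lies to the right of the
whole path, and (G2) puts the lower right corner in $G$. For the leftmost
column, it lies above the whole path, and (G2) puts the upper left corner in
$G$. Both are impossible.
\end{proof}

The ends of the $M$-paths are the signed lines. The two ends have the same
sign exactly when one is a row and the other is a column. We have $d>0$,
since otherwise (a) gives every line the same color in $\pi$ and $\sigma$,
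and no path has an end.

\begin{Lemma}\label{lem:first}
The $M$-path starting at the first signed row ends at a column.
\end{Lemma}

\begin{proof}
We may assume that this row $x_0$ is $+$. Suppose that the path is
$x_0,y_1,x_1,\ldots,y_h,x_h$, with $(x_{l-1},y_l)\in\sigma$ and
$(x_l,y_l)\in\pi$. Its rows increase. By (b), $x_0$ is $U$ in $\pi$.

The first $-$ row $x$ lies in some interval $(x_{l-1},x_l]$. Then $(x,y_l)$
is an $M$-cell, so $x$ is $L$ in $\sigma$ by (b). Hence all $q$ of the
$U$-rows of $\sigma$ precede $x$. Since $a(x-1)>0$, more than $q$ rows
before $x$ are not $M$ in $\pi$. One of them, $x'$, is $L$ in $\pi$, and
$x'>x_0$ by (a).

Choose $l$ with $x_{l-1}<x'<x_l$. Then $(x',y_l)$ is an $M$-cell, so $x_l$
is unsigned by (b), and $l<h$. In $\pi$, swap the cells of rows $x'$ and
$x_l$, and then those of rows $x_l$ and $x_{l+1}$. Each swap moves an
$L$-cell down and stays in $\Fc$. The result contains
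$(x_l,y_{l+1})\in\sigma$, a contradiction.
\end{proof}

By this lemma or its transpose, some $M$-path joins a row and a column.
There are as many $+$ rows as $-$ rows. Therefore some $M$-path has two $+$
ends, and some $M$-path has two $-$ ends.

\subsection{Construction of matchings}
Call a line {\it pure} if all its cells are $L$. For a set $R$ of rows and a
set $C$ of columns, put $\varphi_{R,C}(i,j)=|R\cap[i]|-|C\cap[j]|$. Let
$\varphi_\pi$ and $\varphi_\sigma$ be these functions for the $L$-lines of
$\pi$ and $\sigma$.

\begin{Lemma}\label{lem:L}
Let $|R|=|C|=p$, and let every pure line belong to $R$ or $C$. If
$\varphi_{R,C}\leq\max(\varphi_\pi,\varphi_\sigma)$ on $\Lambda$, then $R$
can be matched to $C$ by $L$-cells.
\end{Lemma}

\begin{proof}
Otherwise take a minimal set $X\subseteq R$ violating Hall's condition, and
let $x$ be its last row. By minimality, the $L$-cells in the rows of $X$
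occupy an interval $(j_0,j]$ of columns. If there is no such cell, then
$X=\{x\}$, and we put $j_0=j=\lambda_x$. In both cases $j_0\leq s_x$ and
$j\leq\lambda_x$. The columns in $[j_0]$ have cells only below row $x$, so
they are pure.

Let $i\leq x$ be maximal with $\lambda_i\leq j$. Then
$\langle i,j\rangle\in\Lambda$. Each row $x'\in X$ with $x'>i$ has
$t_{x'}\leq j<\lambda_{x'}$, so it is pure. Let $\kappa$ be the number of
these rows. Their $L$-cells, and those of the rows in $[i]$, lie in the
columns $(j_0,j]$. Hence $\varphi_\pi(i,j)$ and $\varphi_\sigma(i,j)$ are at
most $-\kappa-j_0$. But
$|R\cap[i]|+\kappa\geq|X|>|C\cap[j]|-j_0$, contrary to the hypothesis.
\end{proof}

Let $R_\pi,C_\pi$ be the sets of $M$-rows and $M$-columns of $\pi$. We
describe a pair $(R,C)$ of $N$ rows and $N$ columns by the functions
\[
a'(i)=|R\cap[i]|-|R_\pi\cap[i]|,\qquad b'(j)=|C\cap[j]|-|C_\pi\cap[j]| .
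\]
The pair is {\it intermediate} if every row of $R$ has an $M$-cell, $a'$
lies pointwise between $0$ and $a$, and $b'$ lies pointwise between $0$ and
$b$.

A {\it cover} is a pair of possibly empty intervals $I=(i,i']$, $J=(j,j']$
such that every $M$-cell has its row in $I$ or its column in $J$. Put
$\alpha=a(i')-a(i)$ and $\beta=b(j')-b(j)$, and define $\alpha',\beta'$ from
$a',b'$ in the same way. The {\it boundary covers} are $((0,i],(j,n])$ for
$\langle i,j\rangle\in\Lambda$ and $((i,n],(0,j])$ for
$\langle i,j\rangle\in\Upsilon$. For these, $\alpha+\beta$ equals $a-b$ and
$b-a$, respectively. We shall consider the inequality
\begin{equation}
\alpha'+\beta'\geq\min(0,\alpha+\beta).
\label{eqn:cover}
\end{equation}

\begin{Lemma}\label{lem:extend}
If an intermediate pair $(R,C)$ satisfies (\ref{eqn:cover}) for all boundary
covers, then every matching of $R$ to $C$ by $M$-cells extends to an element
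of $\Fc$.
\end{Lemma}

\begin{proof}
Assign $L$ to the last $p$ rows outside $R$ and to the first $p$ columns
outside $C$. Assign $U$ to the other unused lines. By (G3), all pure lines
receive $L$. With $\bar a=|[i]\setminus R|$ and $\bar b=|[j]\setminus C|$,
the function $\varphi$ of the $L$-lines is
\[
\max(\bar a-q,0)-\min(\bar b,p)
=\max(\bar a-\bar b-q,\ \bar a-p-q,\ -\bar b,\ -p).
\]
By (a), the same formula gives $\varphi_\pi$ and $\varphi_\sigma$. On
$\Lambda$, each of the four terms is at most its value for $\pi$ or its value
for $\sigma$. So Lemma \ref{lem:L} matches the $L$-lines. The $U$-lines are
matched by symmetry.
\end{proof}

Define the {\it slack} $\varepsilon$ of a cover to be
$\max(0,-\alpha-\beta)$ for a boundary cover, and
$|R_\pi\cap I|+|C_\pi\cap J|-N$ for any other cover. A cover contains at
least $N$ of the $M$-lines of $\pi$, and likewise for $\sigma$. So in both
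cases
\[
\max(0,-\alpha-\beta)\leq\varepsilon\leq|R_\pi\cap I|+|C_\pi\cap J|-N .
\]

\begin{Lemma}\label{lem:between}
Suppose that an intermediate pair $(R,C)$ differs in fewer than $d$ lines
from the $M$-lines of $\pi$, and also from those of $\sigma$. Then some cover
has $\alpha'+\beta'<-\varepsilon$. In particular, it violates
(\ref{eqn:cover}).
\end{Lemma}

\begin{proof}
Otherwise (\ref{eqn:cover}) holds for the boundary covers, and
$|R\cap I|+|C\cap J|\geq N$ for all covers. We claim that $R$ can be matched
to $C$ by $M$-cells. If not, take a minimal $X\subseteq R$ violating Hall's
condition. Its $M$-cells occupy an interval $J=(j,j']$ of columns. The sets
\[
I_1=\{i:\max(\lambda_i,s_i)<j\},\qquad I_2=\{i:\min(\mu_i,t_i)>j'\}
\]
are intervals disjoint from $X$, so $|R\cap(I_1\cup I_2)|+|C\cap J|<N$. If
$I_1$ meets $I_2$, this is impossible because $(I_1\cup I_2,J)$ is a cover.
If not, it contradicts the sum of the inequalities for the covers
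$(I_1,(j,n])$ and $(I_2,(0,j'])$.

Lemma \ref{lem:extend} now gives $\tau\in\Fc$ with $M$-lines $(R,C)$. By the
minimality of $d$, it is equivalent to both $\pi$ and $\sigma$, a
contradiction.
\end{proof}

\subsection{Reduction to four signed lines}
A $+$ row $x$ and a $+$ column $y$ form an {\it augmenting pair} if every
cover of slack $0$ has $x\in I$ or $y\in J$. This holds if $R_\pi\cup\{x\}$
can be matched to $C_\pi\cup\{y\}$ by $M$-cells and, in addition, one of the
following is true:
\begin{itemize}
\item $(x,y)$ is an $M$-position;
\item $(x,y)$ is an $L$-position, and $a<b$ at all points of $\Lambda$ after
the step of $y$ and before the step of $x$.
\end{itemize}
Indeed, the matching settles the covers that are not boundary covers. In the
first case no boundary cover misses both $x$ and $y$. In the second case,
those that do come from the stated points and have positive slack.

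\begin{Lemma}\label{lem:augment}
After interchanging $\pi$ and $\sigma$ if necessary, there is an augmenting
pair.
\end{Lemma}

\begin{proof}
Suppose that there is no augmenting pair. We show that some $+$ row has no
$L$-cell and some $+$ column has no $U$-cell. This suffices, since the same
conclusion for $-$ lines would then contradict (d).

Take an $M$-path with a $+$ row $x^*$ and a $+$ column $y$ as its ends. It
gives a matching of $R_\pi\cup\{x^*\}$ to $C_\pi\cup\{y\}$, so $(x^*,y)$ is
not an $M$-position. By transposition, assume that it is an $L$-position.
Write the path as
\[
y=y_0,\ x_1,\ y_1,\ \ldots,\ x_h,\ y_h,\ x_{h+1}=x^*,\qquad
(x_l,y_{l-1})\in\sigma,\quad(x_l,y_l)\in\pi .
\]
Since $\lambda_{x_1}<y\leq\lambda_{x^*}<y_h$, its rows and columns increase.
By (b), $y$ is $L$ in $\pi$. Let $(i_1,i_2]$ be the rows of the
$M$-positions in column $y$. By (c), $a(i_1)\leq b(y-1)<b(y)$.

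Suppose that $(i_1,i_2]$ contains a $+$ row $x$. Then $(x,y)\notin G$, since
otherwise $x,y$ is an augmenting pair. Column $y$ has an $L$-cell below row
$x$, so $y\leq s_x$. Hence row $x$ has no $L$-cell and column $y$ has no
$U$-cell, as required.

It remains to exclude the other case, in which $a(i_2)<b(y)$. Follow
$\Lambda$ from $\langle i_2,y\rangle$. As $x^*,y$ is not augmenting, we reach
a first point with $a=b$ before the step of $x^*$. The last step taken
belongs to a $+$ row $x$ or to a $-$ column $y'$.

In the first case $x_l<x<x_{l+1}$ for some $l\geq1$, and $(x,y_l)$ is an
$M$-cell. The alternating path $y_0,x_1,\ldots,y_l,x$ shows that $x,y$ is an
augmenting pair, a contradiction.

In the second case $y_{l-1}<y'<y_l$ for some $l$, and $(x_l,y')$ is an
$M$-cell. By (b), $y'$ is $U$ in $\sigma$. By (c), no cell of $\sigma$ spans
the point reached. But $(x_l,y_l)\in\pi$ spans it, which contradicts $a=b$.
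\end{proof}

\begin{Lemma}\label{lem:01}
After interchanging $\pi$ and $\sigma$ if necessary, $a$ and $b$ take values
in $\{0,1\}$, and neither is identically zero.
\end{Lemma}

\begin{proof}
{\it Step 1.} Let $x,y$ be an augmenting pair. Put
\[
a'(i)=\begin{cases}
-1 & \text{if } i<x \text{ and } a(i)<0,\\
1 & \text{if } i\geq x \text{ and } a(i)>0,\\
0 & \text{otherwise,}
\end{cases}
\]
and define $b'$ from $b$ and $y$ in the same way. Each increment of $a'$ or
$b'$ is zero or equals the corresponding increment of $a$ or $b$. The
increments at $x$ and $y$ are $1$. So $a',b'$ describe an intermediate pair,
obtained from $(R_\pi,C_\pi)$ by changing some of the signed lines, including
$x$ and $y$.

Consider a cover. If $x\in I$, then $\alpha'\geq0$, and $\alpha>0$ implies
$\alpha'\geq1$. If $x\notin I$, then $\alpha'\geq-1$, and equality implies
$\alpha<0$. The same holds for $\beta'$. If $\alpha'=\beta'=-1$, then
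(\ref{eqn:cover}) holds. Thus $\alpha'+\beta'<-\varepsilon$ requires
$\varepsilon=0$ and, say, $\alpha'=-1$, $\beta'=0$. In that case $\alpha<0$,
so $\beta>0$. Also $x\notin I$, so $y\in J$. This gives $\beta'\geq1$, a
contradiction.

By Lemma \ref{lem:between}, $a'=a$ and $b'=b$. So both functions are nonzero
and take values in $\{-1,0,1\}$. In each of them, the negative values
precede the positive values.

{\it Step 2.} Suppose that both $1$ and $-1$ occur among the values of $a$
and $b$. Then Lemma \ref{lem:between} applies to
$(\max(a,0),\max(b,0))$ and to $(\min(a,0),\min(b,0))$. The first pair can
violate (\ref{eqn:cover}) only if $a(i)b(j)<0$, and the second only if
$a(i')b(j')<0$. We obtain a rectangle $[i]\times[j]$ and a rectangle
$(i',n]\times(j',n]$, both without $M$-cells, for which these two
inequalities hold.

By transposition, let $a(i)>0>b(j)$. By (G4), the signed rows in $[i]$ have
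no $L$-cell, and the signed columns in $[j]$ have no $U$-cell. By (d), the
first signed row is $+$, so $a\geq0$. Hence $a(i')>0>b(j')$. In the same way,
the signed rows after $i'$ have no $U$-cell, and the last signed column is
$+$. So $b\leq0$.

Now $a>b$ at an endpoint of each step of a signed line. By (c), all $+$ lines
are $U$ in $\pi$, and all $-$ lines are $L$ in $\sigma$. Let $r$ be the first
$-$ row. Since $a(r-1)=1$, the matching $\pi$ has an $L$-row $x'<r$, as in
Lemma \ref{lem:first}. All $+$ rows precede $x'$ by (a), and the signs
alternate. So there are just two signed rows, $x$ and $r$, with $x<x'<r$.
Symmetrically, there is just one $-$ column $c$. Neither $r$ nor $c$ has a
$U$-cell.

Let $(r,v)\in\pi$. By (b), $(x',v)$ is a $U$-cell, so $v\neq c$. Hence
$\sigma$ has an $M$-cell $(u,v)$, and $u>x'$. Since $r$ is $L$ in $\sigma$
and has no $U$-cell, (b) gives $u<r$. Replace $(u,v)$ by $(r,v)$ among the
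$M$-cells of $\sigma$. The new $a'$ is the indicator of $[x,u)$, and $b'=b$.
Thus $0\leq a'-b'\leq a-b$ everywhere, and Lemma \ref{lem:extend} applies.
The resulting matching contains $(r,v)\in\pi$ and the cell of $\sigma$ in row
$x$, a contradiction.
\end{proof}

From now on $a$ and $b$ take values in $\{0,1\}$. This is preserved by
transposition. It is also preserved by {\it reversal}, by which we mean the
half-turn combined with the interchange of $\pi$ and $\sigma$.

\begin{Lemma}\label{lem:four}
There are exactly two signed rows and two signed columns.
\end{Lemma}

\begin{proof}
The signs of the rows alternate, beginning with $+$ and ending with $-$. By
transposition, it suffices to exclude successive signed rows $x^-<x^+$ with
signs $-,+$. For such rows $a=0$ on $[x^-,x^+)$.

We claim that every column $y\in(\lambda_{x^-},\mu_{x^+}]$ is $M$ in $\pi$
and has $b(y)=1$. Suppose that $y$ is an exception. Let $a'$ be zero before
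$x^+$ and equal to $a$ from $x^+$ on. Let $b'$ be zero before $y$ and equal
to $b$ from $y$ on. By the choice of $y$, these functions describe an
intermediate pair. It agrees with each of $\pi,\sigma$ on at least two signed
rows, and it changes no unsigned line except possibly $y$. So Lemma
\ref{lem:between} gives a cover violating (\ref{eqn:cover}).

We have $\alpha'=0$ if $i'<x^-$, $\alpha'=\alpha$ if $i\geq x^+$, and
$\alpha'\geq\max(0,\alpha)$ otherwise. Likewise $\beta'=0$ if $j'<y$,
$\beta'=\beta$ if $j\geq y$, and $\beta'\geq\max(0,\beta)$ otherwise. This
leaves two cases.
\begin{itemize}
\item $i'<x^-$ and $j\geq y$. The $M$-cells of row $x^-$ lie to the right of
column $j>\lambda_{x^-}$, so $s_{x^-}\geq j$. The columns in $[j]$ have cells
only below $x^-$, outside $I$, and so have no $M$-cells. Hence $b(j)=0$ and
$\alpha'+\beta'\geq0$.
\item $i\geq x^+$ and $j'<y$. In the same way $t_{x^+}\leq j'$, and the
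columns after $j'$ have no $M$-cells. Hence $b(j')=0$ and
$\alpha'+\beta'=\alpha\geq\alpha+\beta$.
\end{itemize}
In both cases (\ref{eqn:cover}) holds, which proves the claim.

It follows that $b(j)=1$ for $j\in[\lambda_{x^-},\mu_{x^+}]$. For these $j$,
the number of columns in $[j]$ that are not $M$ is a constant $\kappa$ in
$\pi$, and $\kappa-1$ in $\sigma$. Reversal replaces $\kappa$ by
$p+q+1-\kappa$ and $p$ by $q$. So we may assume that $\kappa\leq p$.

By (c), $x^-$ is $U$ in $\sigma$ and $x^+$ is $L$ in $\pi$. Let
$(x^+,y)\in\sigma$. By the claim, $\pi$ has an $M$-cell $(u,y)$, and $u<x^+$
by (b). At $\langle x^-,\lambda_{x^-}\rangle\in\Lambda$ we have $a-b=-1$, and
no cell of $\sigma$ spans this point, by (c). So the only cell of $\pi$
spanning it is the one in row $x^-$. Hence $x^-\leq u<x^+$.

In $\pi$, replace $(u,y)$ by $(x^+,y)$, and replace $x^+$ by $u$ among the
$L$-rows. On $\Lambda$ this raises $\varphi_\pi$ by $1$ at the points with
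$u\leq i<x^+$. At these points $\varphi_\sigma=\varphi_\pi+1$, because $a=0$
and $\kappa\leq p$. So Lemma \ref{lem:L} matches the new $L$-lines. The
resulting element of $\Fc$ contains $(x^+,y)\in\sigma$ and the cell of $\pi$
in the last $-$ row, a contradiction.
\end{proof}

\subsection{The final count}
Let $r^+<r^-$ and $c^+<c^-$ be the signed rows and columns. By Lemma
\ref{lem:first}, the $M$-paths are a path $P^+$ from $c^+$ to $r^+$ and a
path $P^-$ from $c^-$ to $r^-$. The colors of the other lines are determined
by (a), which gives the following alternatives.
\begin{itemize}
\item Either $r^+$ has the same color in $\pi$ as $r^-$ has in $\sigma$, and
no other row changes color. Or $r^+$ is $U$ in $\pi$, $r^-$ is $L$ in
$\sigma$, and exactly one other row $r^0$ changes color. It lies between
them, and it is the first $L$-row of $\pi$ and the last $U$-row of $\sigma$.
\item Either $c^+$ has the same color in $\pi$ as $c^-$ has in $\sigma$, and
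no other column changes color. Or $c^+$ is $L$ in $\pi$, $c^-$ is $U$ in
$\sigma$, and exactly one other column $c^0$ changes color. It lies between
them, and it is the first $U$-column of $\pi$ and the last $L$-column of
$\sigma$.
\end{itemize}

If the $L$-rows of $\pi$ and $\sigma$ differ, then one row $x\in\{r^+,r^0\}$
is $L$ only in $\pi$, and $r^-$ is $L$ only in $\sigma$. If the $L$-columns
differ, then $c^+$ is $L$ only in $\pi$, and one column $y\in\{c^0,c^-\}$ is
$L$ only in $\sigma$. These lines are the ends of the $L$-paths. By Lemma
\ref{lem:path}, $p=0$ if there is no $L$-path and $p=1$ if there is one. If
there are two, one of the following holds.
\begin{itemize}
\item[(I)] The paths join $x$ to $c^+$ and $r^-$ to $y$. Each has one or
three edges, and $p-1$ is the number of those with three. The first has one
edge if $(x,c^+)$ is an $L$-cell. The second has one edge if $(r^-,y)$ is an
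$L$-cell.
\item[(II)] The paths join $x$ to $r^-$ and $c^+$ to $y$. Each has two
edges, and $p=2$.
\end{itemize}
The transposed statements hold for $U$ and $q$.

\begin{Lemma}\label{lem:short}
If $P^+$ has more than one edge, then it has three edges and
$(r^+,c^+)\in\pi$.
\end{Lemma}

\begin{proof}
Write $P^+$ as $c^+=y_0,x_1,y_1,\ldots,x_h,y_h,r^+$, with $h\geq1$ and
$(x_l,y_l)\in\pi$. By Lemma \ref{lem:path}, $(r^+,y_{h-1})$ is not an
$M$-cell. If $y_1<c^+$ and $x_h<r^+$, then the half-turn of (G4) shows that
$r^+$ has no $U$-cell. By (G3) neither has $r^-$, contrary to (d). So by
transposition we may assume that $y_1>c^+$.

By (b), $c^+$ is $L$ in $\pi$, so the column $y$ is defined. Applying (b) to
$(x_1,c^+)\in\sigma$ shows that $(x_1,y)$ is a $U$-cell. Hence $y>y_1$.

In $\pi$, replace $(x_1,y_1)$ by $(x_1,c^+)$, and replace $c^+$ by $y_1$
among the $L$-columns. The new $L$-lines cannot be matched by $L$-cells,
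since the result would meet $\sigma$ in $(x_1,c^+)$ and $\pi$ in an edge of
$P^-$. The replacement raises $\varphi_\pi$ by $1$ at the points with
$c^+\leq j<y_1$. At these points $\varphi_\sigma=\varphi_\pi+1$, unless the
$L$-rows differ and $x\leq i<r^-$. By Lemma \ref{lem:L}, this exception occurs
on $\Lambda$. Therefore $x$ is defined and $\lambda_x<y_1$.

If $x=r^0$, then (b) applied to $(r^+,y_h)\in\sigma$ gives
$\lambda_x\geq y_h\geq y_1$. So $x=r^+$, and $x_h<r^+$ by (b). Now
$(r^+,y_{h-1})$ is a cell by (G2), and it must be an $L$-cell. Since
$\lambda_{r^+}<y_1$, we get $h=1$.

In case (II), some row has $L$-cells in the columns $c^+$ and $y$, the former
belonging to $\pi$. That row also has an $L$-cell in column $y_1$, which would
match the new $L$-lines. So (I) holds, and $(r^+,c^+)\in\pi$.
\end{proof}

By reversal, if $P^-$ has more than one edge, then it has three edges and
$(r^-,c^-)\in\sigma$. Moreover, (b) gives
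\begin{equation}
\begin{array}{l}
(r^0,c^+)\mbox{ is an $L$-cell if $r^0$ exists and $P^+$ is one edge},\\
(r^-,c^0)\mbox{ is an $L$-cell if $c^0$ exists and $P^-$ is one edge}.
\end{array}
\label{eqn:last}
\end{equation}
We can now bound $n=p+N+q$.

{\it Case 1: one of $P^+,P^-$ has three edges.} By symmetry, let it be $P^+$,
and let $(r^+,c^+)$ be an $L$-cell of $\pi$. Then $r^-$ is $L$ in $\sigma$,
and (I) holds with a first path of one edge. If $P^-$ has three edges, then
$(r^-,c^-)$ is an $L$-cell of $\sigma$, and $(p,N,q)=(1,3,0)$. If $P^-$ has
one edge, then $N=2$. When $c^0$ does not exist, we have $q=0$ and $p\leq2$.
When it exists, we have $q=1$, and $p=1$ by (\ref{eqn:last}).

{\it Case 2: both are single edges.} Then $N=1$. If there is at most one
$L$-path and at most one $U$-path, then $n\leq3$. Otherwise we may assume by
transposition that there are two $L$-paths. If neither $r^0$ nor $c^0$
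exists, then $q=0$ and $p\leq3$. If exactly one exists, then $q=1$, and
$p\leq2$ by (\ref{eqn:last}).

Suppose that both exist. In case (II) there are $L$-cells
\[
(r^0,j),\,(i,c^+)\in\pi,\qquad(r^-,j),\,(i,c^0)\in\sigma,
\]
with $i>r^0$ and $j<c^0$. By (G2), $(i,j)$ is an $L$-cell. By
(\ref{eqn:last}), both displayed pairs can be swapped within $\Fc$. Both
results contain $(i,j)$, which is impossible. So (I) holds, and $p=1$ by
(\ref{eqn:last}). By transposition $q=1$.

In every case $n\leq4$, contrary to the assumption. This proves Theorem
\ref{thm:matching}.\hspace*{\fill}$\Box$

\end{document}
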